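# On the Query Complexity of Learning Unordered Tree Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amoth, Cull, and Tadepalli showed that polynomially many equivalence and subset queries do not suffice to learn unordered tree patterns, or their finite unions (forests), under one-to-one onto matching. We determine the cost of both problems, including the leading constant in the exponent. Let $n$ bound the sizes of the target and the counterexamples. With single trees as hypotheses, the optimal number of queries is $c^{\,n\pm o(n)}$, where $c=(2\sin\frac{\pi}{14})^{-1/3}=1.3097\ldots$. With forests, the optimal number of trees submitted in queries is $n^{\sqrt n/4}\,2^{\pm O(\sqrt n)}$. The lower bounds hold for randomized learners, and the upper bounds are attained by deterministic learners using equivalence and membership queries. We also answer the open questions on PAC learning and larger hypothesis spaces: if one-way functions exist, no polynomially evaluable hypothesis space makes unordered tree patterns learnable in polynomial time.

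**Keywords:** tree patterns, exact learning, learning from queries, query complexity

## 1. Introduction

A tree pattern describes a set of labeled trees by placing variables at some leaves. When the children of a node are unordered, two examples of a pattern can often be aligned in many ways. A learner may then be unable to tell which equal leaves come from the same variable.

Amoth, Cull, and Tadepalli (2001) made this difficulty precise in the query model of Angluin (1988). Their Theorems 9 and 10 show that, under one-to-one onto matching, neither trees nor forests are polynomially learnable from equivalence and subset queries. In terms of the target size $n$, their constructions give lower bounds of $2^{\Omega(n^{1/3}\log n)}$ for trees and $2^{\Omega(n^{1/4})}$ for forests. They left open whether the classes are PAC learnable and whether a larger hypothesis space helps.

We know of no later improvement of these bounds. The closest related results concern other classes. Unions of ordered tree patterns are learnable from equivalence and membership queries (Arimura, Ishizaka, & Shinohara, 1995). Unions of ordered patterns with repeated internal variables are not learnable in polynomial time, even with subset queries added (Matsumoto et al., 2003).

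We raise the two lower bounds to $c^{\,n-o(n)}$ and $n^{\sqrt n/4}2^{-O(\sqrt n)}$, and we give an algorithm that matches both. Forest hypotheses therefore reduce the cost of learning a single tree from exponential to subexponential. The algorithm generalizes a pattern by a limited supply of moves, and its analysis rests on counting the patterns at which all of these moves fail.

The construction for forests also lets us hide a Boolean circuit in a pattern so that queries reveal only the function it computes. This settles the two open questions under the assumption that one-way functions exist.

Section 2 defines the model. Section 3 proves the lower bounds, and Section 4 the matching upper bounds. Section 5 treats larger hypothesis spaces. Section 6 summarizes the results and lists open problems.

## 2. Formal preliminaries

Trees are finite, rooted and unordered, so trees that differ only in the order of children are equal. In a *tree pattern*, internal nodes carry constants from an infinite alphabet, and leaves carry constants or variables. An *instance* is a pattern without variables. The size $|p|$ is the number of nodes. Depth is counted in edges. A *subtree* consists of a node and all its descendants.

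**Definition 1.** A pattern $p$ *matches* a pattern $q$, written $p\succeq q$, if $q=p\sigma$ for some substitution $\sigma$ of trees for variables. The set of instances matched by $p$ is $L(p)$. A *forest* is a finite set of patterns. It matches $q$ if one of its trees does, and its size is the sum of their sizes. The empty forest $\bot$ is also allowed as a single-tree hypothesis.

This is the one-to-one onto semantics. We identify patterns that differ by a renaming of variables, which makes $\succeq$ a partial order.

We use the following fact, which underlies Theorem 5 and Lemma 6 of Amoth, Cull, and Tadepalli (2001). Let $q^*$ be obtained from $q$ by replacing its variables with distinct constants that occur in neither $q$ nor the forest $F$. Then

$$q^*\in L(F)\iff F\succeq q\iff L(q)\subseteq L(F).\tag{1}$$

The only nontrivial implication follows by changing the new constants back into variables.

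Let $T$ be the target. An *equivalence query* EQ$(H)$ returns yes if $L(H)=L(T)$, and otherwise returns an instance on which they differ. A *subset query* SQ$(H)$ tells whether $L(H)\subseteq L(T)$. A *membership query* MQ is a subset query on one instance.

Complexity in this model depends on the sizes of both the target and the counterexamples. We use one parameter $n$, known to the learner, for both. The target has size at most $n$, and the teacher returns a counterexample of size at most $n$ whenever one exists. By (1), one does exist for every incorrect hypothesis whose trees each have size at most $n$.

**Definition 2.** The *cost* of a run is the total number of trees submitted in queries, with $\bot$ counted as one. $Q_{\rm tree}(n)$ is the least worst-case cost of a deterministic EQ and SQ learner when targets and query arguments are single trees. $Q_{\rm forest}(n)$ is the corresponding quantity when both are forests. Computation between queries is free.

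For trees, cost is the number of queries. For forests, some charge for size is necessary, since polynomially many queries of unlimited size suffice (Section 4.1).

As in Arimura, Ishizaka, and Shinohara (1995), a subset query can be replaced by several membership queries. Given $q$, form $n+1$ instances $q^*$ using disjoint sets of new constants. One of these sets avoids $T$, so by (1), $T\succeq q$ exactly when all $n+1$ instances are positive. Hence all our upper bounds also hold for EQ and MQ.

The constant $c$ comes from the following numbers. For integers $0\le j\le k$, put

$$\varphi_k(j)=\cos\frac{(2j+1)\pi}{4k+6},\qquad \lambda_k=\Big(2\sin\frac{\pi}{4k+6}\Big)^{-1},\qquad c=\lambda_2^{1/3}.$$

Proofs not given in the text appear in the appendix.

**Lemma 1.** *For every $k\ge0$:*

*(a) $\varphi_k$ is positive and decreasing on $\{0,\dots,k\}$;*

*(b) $\sum_{j=0}^m\varphi_k(j)=\lambda_k\varphi_k(k-m)$ for $0\le m\le k$;*

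*(c) $\lambda_k\le c^{k+1}$;*

*(d) $k+1\le 2^{(2k+1)/3}$.*

## 3. Lower bounds for unordered onto-semantics

We follow the plan of Amoth, Cull, and Tadepalli (2001), in which many targets share a set of positive examples that the hypothesis cannot safely cover. The gain comes from new families of targets. The adversary is a probabilistic form of Angluin's (1988) sunflower argument.

**Lemma 2.** *Let $\mathcal T$ be a finite family of patterns of size at most $n$, each containing a variable. Let $Z$ be a finite set of instances of size at most $n$, all matched by every member of $\mathcal T$. Suppose that each instance outside $Z$ is matched by at most a fraction $\varepsilon$ of $\mathcal T$.*

*Then there is a teacher against which any randomized learner that asks at most $Q$ queries, with fewer than $|Z|$ trees in each EQ, identifies a uniformly random member of $\mathcal T$ with probability at most $(Q+1)\varepsilon$.*

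**Proof:** We define default answers that do not depend on the target.

For SQ$(H)$, the default is yes exactly when $L(H)\subseteq Z$.

For EQ$(H)$, it is a member of $Z\setminus L(H)$ if there is one. Otherwise some tree of $H$ matches two members of $Z$. That tree has a variable and has size at most $n$. Replacing its variables by a constant absent from $Z$ gives an instance of $L(H)\setminus Z$ of size at most $n$, which is the default counterexample.

A default answer is either always correct, or is correct unless the target matches one fixed instance outside $Z$. The teacher gives the default answer whenever it is correct.

Fix the learner's coins and run it on the default answers, stopping it if it violates the stated limits. The true run departs from this one with probability at most $Q\varepsilon$. Every target language is infinite, so the output of the default run can be correct only if it contains an instance outside $Z$. It is therefore correct with probability at most $\varepsilon$. Averaging over the coins proves the lemma. □

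### 3.1. Unordered onto-trees

Call $a,b\in\{0,1,2\}^\ell$ *compatible* if $a_j+b_j\le2$ for every $j$.

**Lemma 3.** *For every sufficiently large integer $h$ there are $\ell\in[h-6,h]$, a nonempty set $W\subseteq\{0,1,2\}^\ell$, and an integer $\Delta$ with $\ln\Delta\ge \ell\ln\lambda_2-O(\log \ell)$, such that each member of $W$ is compatible with at least $\Delta$ members of $W$.*

A compatible pair $(a,b)$ and a label $S$ define a *block*

$$S\big(D_1(\cdot,\cdot),\dots,D_\ell(\cdot,\cdot)\big).$$

The two leaves below $D_j$ consist of $a_j$ copies of the constant $A$, $b_j$ copies of the constant $B$, and $2-a_j-b_j$ copies of the variable $x$. After the substitution $x/A$, the block depends on $b$ but not on $a$. After $x/B$, it depends on $a$ but not on $b$.

**Theorem 4.** *A randomized learner with single-tree hypotheses and success probability at least $1/2$ needs $c^{\,n-O(n\log\log n/\log n)}$ equivalence and subset queries. This holds even for targets of depth three with one variable.*

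**Proof:** Apply Lemma 3 with $h=\lfloor\frac12\log_3 n\rfloor$, and put $m=|W|\le\sqrt n$. There are at least $\binom{\Delta m}{m}\ge\Delta^m$ sets of $m$ compatible pairs in $W\times W$. The first coordinates of such a set form one of $\binom{2m-1}{m}\le4^m$ multisets, and so do the second coordinates. Hence there is a family $\mathcal E$ of at least $(\Delta/16)^m$ such sets that agree on both multisets.

Let $g=\lfloor (n-3)/(m(3\ell+1))\rfloor$. For each $(E_1,\dots,E_g)\in\mathcal E^g$, form a target with root $R$. Its children are $C(x)$ and, for each $i\le g$ and each pair in $E_i$, the block of that pair with label $S_i$. The target has at most $n$ nodes.

By the choice of $\mathcal E$, all targets give the same instance under $x/A$, and all give the same instance under $x/B$. Let $Z$ consist of these two instances.

Any other positive instance has a tree other than $A$ or $B$ below the child $C$ of the root, and this tree is the value of $x$. Counting the leaves $A$ and $B$ directly below each $D_j$ of each block then recovers all the sets $E_i$. So the instance is matched by only one target, and Lemma 2 applies with $\varepsilon=|\mathcal E|^{-g}$. Since $gm\ell=n/3-O(n/\log n)$,

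$$\ln(1/\varepsilon)\ge gm\big(\ell\ln\lambda_2-O(\log\ell)\big)=n\ln c-O(n\log\log n/\log n).\qquad\square$$

### 3.2. Unordered onto-forests

A forest can list the members of $Z$, so $Z$ must now be large. We use the fact that a multiset of $d$ distinct variables can equal a multiset of $d$ distinct constants in $d!$ ways.

Fix $d,g\ge2$ and $r\ge1$. Let $G_1$ be the multiset of constants $B_1,\dots,B_d$. For $2\le j\le g$, let $G_j$ be the multiset of variables $x_{j,1},\dots,x_{j,d}$. For each map $w:\{1,\dots,gr\}\to\{1,\dots,g\}$ that takes every value exactly $r$ times, let $p_w$ have root $R$ and children

$$C_{j,l}(x_{j,l})\quad(2\le j\le g,\ 1\le l\le d),\qquad S_i(G_{w(i)})\quad(1\le i\le gr).$$

Here $S(G)$ denotes a node $S$ whose children are the members of $G$. The size of $p_w$ is $1+2d(g-1)+gr(d+1)$.

**Theorem 5.** *A randomized learner with forest hypotheses and success probability at least $1/2$ has worst-case cost at least $n^{\sqrt n/4}2^{-O(\sqrt n)}$. This holds even when the target is a single tree of depth two.*

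**Proof:** Let $Z$ consist of the instances $p_w\sigma$ for which $G_j\sigma=G_1$ for all $j$. These instances do not depend on $w$. The nodes $C_{j,l}$ display $\sigma$, so $|Z|=(d!)^{g-1}$.

Suppose $t\notin Z$ is matched by some $p_w$. The substitution $\sigma$ can be read from $t$. So can the set $P=\{j:G_j\sigma=G_1\}$, which is a nonempty proper subset of $\{1,\dots,g\}$. Any $w$ for which $p_w$ matches $t$ must satisfy

$$w^{-1}(P)=\{i:\text{the child } S_i \text{ of the root of } t \text{ has children } G_1\}.$$

For random $w$, the left side is a uniformly random set of size $r|P|$. The fraction of targets matching $t$ is therefore at most

$$\binom{gr}{r|P|}^{-1}\le\binom{gr}{r}^{-1}\le g^{-r}.$$

By Lemma 2, the cost is at least

$$\min\{(d!)^{g-1},\ g^r/2-1\}.\tag{2}$$

Take $d=g=\lfloor n^{1/4}\rfloor-1$ and $r=d^2$. The targets and the members of $Z$ have size at most $(d+1)^4\le n$. Since $d!\ge(d/e)^d$, both terms in (2) have natural logarithm at least $\frac14\sqrt n\ln n-O(\sqrt n)$. □

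## 4. Learning onto trees and forests with subset queries

### 4.1. Algorithm description

**Definition 3.** A *split* of a pattern $q$ is obtained by choosing a subtree $u$ and replacing a nonempty set of its occurrences by one new variable. The split is *total* if all occurrences are replaced. A total split of a variable is only a renaming and is excluded.

Every split matches $q$ and lowers the quantity "number of nodes minus number of distinct variables". It is thus strictly more general than $q$. We will often use the following observation. If $q=p\sigma$ and several variables of $p$ have the same image, then $p$ still matches after the subtrees at their positions in $q$ are replaced by one new variable.

Splitting equal leaves is the basic step of the into-semantics algorithm of Amoth, Cull, and Tadepalli (2001). Under onto semantics we must search for a valid split, and we can afford to try only some. Sections 4.2 and 4.3 each give a rule that designates certain splits as *cheap*.

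**Definition 4.** A pattern $q$ of size at most $n$ is *stuck* for a forest $F$ if $F$ matches $q$ but matches no cheap split of $q$.

The algorithm uses majority votes of the remaining candidates to choose its queries, as in Hegedüs (1995) and Hellerstein et al. (1996). It has a parameter $K$ and keeps a finite set $\Sigma$ of constants, initially empty.

A *phase* begins by letting $V$ contain $\bot$ and all possible targets of size at most $n$ with constants in $\Sigma$. A pattern over $\Sigma$ of size at most $n$ is *popular* if more than half of $V$ match it. To *filter* is to delete the members of $V$ that disagree with the subset queries just answered.

For an instance $t$, obtain $\alpha(t)$ by replacing each maximal subtree $u$ whose root label is outside $\Sigma$ by a variable $z_u$. Clearly $\alpha(t)\succeq t$. If $p$ is over $\Sigma$ and $t=p\sigma$, then $p$ matches $\alpha(t)$ by the substitution $x\mapsto\alpha(x\sigma)$.

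```
repeat
    H = the set of ⪰-maximal popular patterns
    if H has at least 2K trees then
        choose q in H that is stuck for at most half of V
        ask SQ on q and on all its cheap splits; filter
    else
        ask EQ(H); if the answer is yes, return H
        let t be the counterexample
        if some q in H matches t then ask SQ(q); filter
        else if SQ(α(t)) = yes then filter
        else add the constants of t to Σ; begin a new phase
```

*Figure 1.* The halving algorithm for trees and forests.

**Lemma 6.** *Suppose that each pattern of size at most $n$ has at most $J$ cheap splits, and that each possible target has at most $K$ pairwise incomparable stuck patterns. Then the algorithm learns the target at cost $O((J+K)n^2\log n)$. Each EQ contains at most $2K-1$ trees, and each SQ contains one.*

**Proof:** Let $T_\Sigma$ consist of the target's trees whose constants all lie in $\Sigma$. Every subset query is over $\Sigma$, so it has the same answer for $T$ and $T_\Sigma$. Thus $T_\Sigma$ stays in $V$ throughout a phase. We show that every iteration that neither returns nor ends the phase removes at least half of $V$.

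Suppose $H$ has at least $2K$ trees. They are pairwise incomparable, so each member of $V$ has at most $K$ of them stuck. The required $q$ exists by averaging. There are three outcomes.

- If $q$ is rejected, fewer than half of $V$ survive, because $q$ is popular.
- If a split is accepted, at most half survive, because $q$ is maximal and so the split is not popular.
- Otherwise $q$ is stuck for every survivor, and at most half survive by the choice of $q$.

Now suppose an EQ returns $t$. If $q\in H$ matches $t$, then $t$ is negative, so the popular pattern $q$ is rejected. Otherwise $t$ is positive. In that case $\alpha(t)$ is not popular, since $H$ matches every popular pattern and does not match $t$. Acceptance of $\alpha(t)$ therefore halves $V$.

If $\alpha(t)$ is rejected, then $T_\Sigma$ does not match $t$. Some other target tree does, and all its constants occur in $t$. So $T_\Sigma$ gains a tree in the next phase.

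There are at most $n+1$ phases, and $|\Sigma|\le n^2$. Hence $\log|V|=O(n\log n)$, which bounds the number of iterations in a phase. Each iteration costs $O(J+K)$. □

If the algorithm always takes the EQ branch, the same proof gives $O(n^2\log n)$ queries with no bound on the size of $H$. This is why Definition 2 counts trees.

### 4.2. Unordered trees

To keep hypotheses to one tree we need $K=1$.

Fix $q$ and a subtree $u$. For each internal node $v$ of $q$, let $m_v$ count the children that are occurrences of $u$, and let $k_v$ count the children that are leaves. If $u=q$, the only possible split is the total one. Otherwise a split is determined by a vector $j=(j_v)$, where $j_v\in\{0,\dots,m_v\}$ is the number of children of $v$ replaced. When $u$ is a leaf, give this vector the weight

$$\omega(j)=\prod_v\frac{\varphi_{k_v}(j_v)}{\lambda_{k_v}\,\varphi_{k_v}(k_v-m_v)}.$$

The factors are transition probabilities of the maximum-entropy Markov chain (Parry, 1964) for the constraint that consecutive states sum to at most $k_v$. By Lemma 1(b), the weights sum to one.

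Call a split *cheap* if at least one of the following holds:

1. it is total;
2. $\prod_v(m_v+1)\le2^{n/3}$;
3. $u$ is a leaf, and $\omega(j)\ge c^{-n}$ or $\omega(m-j)\ge c^{-n}$, where $m=(m_v)$.

**Lemma 7.** *Under this rule, any two patterns that are stuck for the same tree are comparable.*

**Theorem 8.** *$c^{\,n-O(n\log\log n/\log n)}\le Q_{\rm tree}(n)\le n^{O(1)}c^{\,n}$.*

**Proof:** A pattern of size at most $n$ has at most $n(1+2^{n/3}+2c^n)\le4nc^n$ cheap splits. By Lemma 7, we may apply Lemma 6 with $K=1$. The lower bound is Theorem 4. □

### 4.3. Unordered forests

For forests we allow many stuck patterns in exchange for far fewer cheap splits. Put $\tau=\frac14\sqrt n\ln n$. Call a split *cheap* if it replaces $r$ of the $N$ occurrences of a subtree and $\binom Nr\le e^\tau$.

At a stuck pattern, a target variable that has not yet been separated must occur often, and its image must occur still more often. Few subtrees are that frequent, which limits the number of stuck patterns.

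**Lemma 9.** *Under this rule, a forest of size at most $n$ has at most $e^{\tau+O(\sqrt n)}$ stuck patterns.*

**Theorem 10.** *$Q_{\rm forest}(n)=n^{\sqrt n/4}\,2^{\pm O(\sqrt n)}$.*

**Proof:** The numbers of occurrences of the distinct subtrees of $q$ sum to $|q|\le n$. So there are at most $n$ choices of a subtree together with a value of $r$, and at most $ne^\tau$ cheap splits. Lemmas 6 and 9 give the upper bound. The lower bound is Theorem 5. □

The algorithm of Figure 1 saves queries at the expense of computation. A simpler one is also subexponential in time.

**Corollary 11.** *Forests are learnable from EQ and MQ in time $n^{\sqrt n/2}2^{O(\sqrt n)}$.*

**Proof:** Start with $H=\bot$. Generalize each counterexample by accepted cheap splits until it is stuck, which takes at most $n$ successful splits, and add the result to $H$. All counterexamples are positive. Each added pattern is new, because it matches an instance that the earlier ones miss. By Lemma 9 there are at most $e^{\tau+O(\sqrt n)}$ rounds, and each takes time $e^{\tau+O(\sqrt n)}$. □

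## 5. Nonlearnability with larger hypothesis spaces

A *weak predictor* is a randomized polynomial-time algorithm of the following kind. It receives $n$ and labeled random examples of size at most $n$. It may ask membership queries, and subset queries on forests. It then receives a fresh random instance and guesses its label without further queries. For every target of size at most $n$ and every distribution, it must be correct with probability at least $1/2+1/\mathrm{poly}(n)$.

A polynomial-time PAC learner with these queries gives a weak predictor whenever its hypotheses can be evaluated in polynomial time. So does a polynomial-time exact learner that also asks EQs on such hypotheses, since EQs can be simulated by sampling (Angluin, 1988).

We use the following result (Håstad et al., 1999; Goldreich, Goldwasser, & Micali, 1986). If one-way functions exist, there is a polynomial-time computable family $f_\kappa:\{0,1\}^m\to\{0,1\}$, $\kappa\in\{0,1\}^m$, such that every randomized polynomial-time oracle algorithm distinguishes a random $f_\kappa$ from a uniformly random function with advantage only $m^{-\omega(1)}$.

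The use of such functions against learners goes back to Valiant (1984). Angluin and Kharitonov (1995) made membership queries useless by means of signatures. Here the construction of Section 3.2 plays a similar role.

**Theorem 12.** *If one-way functions exist, unordered tree patterns of depth two have no weak predictor. Hence they are neither PAC learnable nor exactly learnable in polynomial time with any polynomially evaluable hypothesis space, even with membership queries and subset queries on forests.*

**Proof:** For a fixed polynomial $g=g(m)$, each $f_\kappa$ has a circuit of exactly $g$ binary NAND gates, which may read the constants 0 and 1. By padding, we may assume that every input feeds a gate and that the last gate is the output.

Give the inputs variables $x_1,\dots,x_m$, and give each gate a variable for its value. For the last gate use the constant 1 in place of this variable. If gate $j$ has inputs $y,y'$ and value $z$, take a further new variable $z'$ and form the multiset

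$$G_j=\{y,y',z,z,z'\}.$$

Let $G_0=\{1,1,1,0,0\}$. Then $G_j\sigma=G_0$ says that all values are bits and $y+y'+2z+z'=3$. A suitable bit $z'$ exists exactly when $z=\mathrm{NAND}(y,y')$.

For an $m$-element set $w\subseteq\{1,\dots,2m\}$, let $p_{\kappa,w}$ have root $R$ and the following children:

- $C_l(x_l)$ for $1\le l\le m$;
- $S_{j,i}(G_j)$ for $1\le j\le g$ and $i\in w$;
- $S_{j,i}(G_0)$ for $1\le j\le g$ and $i\in\{1,\dots,2m\}\setminus w$.

Its size is $n=1+2m+12mg$. For $a\in\{0,1\}^m$, let $t_a$ have root $R$ and children $C_l(a_l)$ and all $S_{j,i}(G_0)$. This instance depends on neither $\kappa$ nor $w$, and $p_{\kappa,w}$ matches it exactly when $f_\kappa(a)=1$.

Now let $t=p_{\kappa,w}\sigma$ be an instance different from every $t_a$. Then $G_j\sigma\ne G_0$ for some $j$. Consequently $w$ is exactly the set of $i$ for which some child $S_{j,i}$ of the root of $t$ has children other than $G_0$. So an instance different from every $t_a$ is positive for at most one of the $\binom{2m}{m}\ge2^m$ choices of $w$.

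Given an oracle $f$, we simulate a weak predictor within its time bound. We supply examples $(t_a,f(a))$ for uniform $a$. We answer a subset or membership query yes exactly when each of its trees is some $t_a$ with $f(a)=1$. We accept if the prediction on a fresh $t_a$ equals $f(a)$.

Suppose $f=f_\kappa$, and choose $w$ at random, independently of the simulation. A query can be answered wrongly for $p_{\kappa,w}$ only if its language contains an instance different from every $t_a$. The answer no is then wrong with probability at most $2^{-m}$. Thus we accept with probability at least $1/2+1/\mathrm{poly}(m)-\mathrm{poly}(m)2^{-m}$.

If $f$ is uniformly random, the test point is new except with probability $\mathrm{poly}(m)2^{-m}$. We then accept with probability at most $1/2+\mathrm{poly}(m)2^{-m}$. This contradicts the choice of the family $f_\kappa$. □

## 6. Discussion and future work

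Table 1 compares the results with those of Amoth, Cull, and Tadepalli (2001).

*Table 1.* Learning under one-to-one onto semantics.

| Hypotheses | Earlier lower bound | This paper | Justification |
|---|---|---|---|
| Trees | $2^{\Omega(n^{1/3}\log n)}$ | cost $(1.3097\ldots)^{n\pm o(n)}$ | Theorems 4, 8 |
| Forests | $2^{\Omega(n^{1/4})}$ | cost $n^{\sqrt n/4}2^{\pm O(\sqrt n)}$ | Theorems 5, 10 |
| Any polynomially evaluable space | open | no polynomial-time learner, given one-way functions | Theorem 12 |

That paper also observes that learning becomes easier when each variable occurs at most $k$ times. For string patterns with this restriction, Matsumoto and Shinohara (1997) give a query bound that is polynomial with degree about $k$. For unordered trees, the degree must grow with $k$. Taking $d=2$ and $r=k-1$ in (2) gives cost $\Omega(n^{k-1})$ for each fixed $k\ge2$, so no bound of the form $f(k)n^{O(1)}$ is possible.

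Two questions remain. The time bound of Corollary 11 is roughly the square of the optimal cost, and we do not know whether this loss can be avoided. Also, our bounds use one parameter for the target and the counterexamples. The optimal cost when counterexamples are much larger than the target is not determined here.

## Appendix

**Proof of Lemma 1.** Put $\theta=\pi/(2k+3)$, so that $\varphi_k(j)=\cos((j+\frac12)\theta)$. These angles increase with $j$ and lie in $(0,\pi/2)$, which gives (a).

For (b), telescoping gives

$$2\sin(\theta/2)\sum_{j=0}^m\varphi_k(j)=\sin((m+1)\theta)=\cos\big((k-m+\tfrac12)\theta\big).$$

For (c), concavity gives $\sin x\ge3x/\pi$ on $[0,\pi/6]$, and hence $\lambda_k\le(2k+3)/3$. Since $c>1.3$, this settles $k=0,1,4$. It also settles all larger $k$, because $(2k+5)/(2k+3)<1.3$ for $k\ge4$. The case $k=2$ is an equality, and $\lambda_3<2.88<2.9<c^4$.

Part (d) is immediate for $k=0,1$. For $k\ge1$, increasing $k$ by one multiplies the left side by at most $3/2<2^{2/3}$. □

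**Proof of Lemma 3.** Write $\varphi=\varphi_2$. On the six pairs $(i,j)$ of nonnegative integers with $i+j\le2$, let $\mu_{ij}$ be the probability distribution proportional to $\varphi(i)\varphi(j)$. Put $\mu_i=\sum_j\mu_{ij}$. Lemma 1(b) gives $\mu_i/\mu_{ij}=\lambda_2\varphi(i)/\varphi(j)$. Since $\mu$ is symmetric,

$$\sum_{i,j}\mu_{ij}\ln(\mu_i/\mu_{ij})=\ln\lambda_2.$$

Let $e_{ij}=\lfloor h\mu_{ij}\rfloor$, $e_i=\sum_je_{ij}$ and $\ell=\sum_ie_i$. Let $W$ consist of the strings with exactly $e_i$ entries equal to $i$, for $i=0,1,2$.

Given $a\in W$, form $b$ by writing $j$ in $e_{ij}$ of the positions where $a$ has $i$, for each pair $(i,j)$. Every such $b$ is compatible with $a$. It lies in $W$ because $e_{ij}=e_{ji}$. The number of choices is

$$\Delta=\prod_i\frac{e_i!}{\prod_je_{ij}!}.$$

By Stirling's formula, $\ln\Delta=h\sum_{i,j}\mu_{ij}\ln(\mu_i/\mu_{ij})+O(\log h)=\ell\ln\lambda_2+O(\log\ell)$. □

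**Proof of Lemma 7.** Let $q=p\sigma$ be stuck for the tree $p$.

*Every variable is mapped to a leaf.* Suppose $u=x\sigma$ has at least two nodes. The copies of $u$ in $q$ are disjoint, and none contains the parent of a copy. Thus $\sum_{v:m_v>0}(2m_v+1)\le n$. Lemma 1(d) gives $\prod_v(m_v+1)\le2^{n/3}$. The split at the positions of $x$ is then cheap and is matched by $p$, a contradiction.

So $q$ has the same shape as $p$. We identify their internal nodes, for which $\sum_v(k_v+1)\le n$.

*Stuck patterns correspond to partitions.* Partition the symbols on the leaves of $p$, both variables and constants, into classes according to their image under $\sigma$, which fixes constants. A class contains at most one constant. A class without a constant has a variable as its image, since otherwise $p$ would match the total split of that image.

It follows that if the partition of one stuck pattern refines that of another, then the first matches the second. To see this, map the image of each constant-free class of the first pattern to the image of the same symbols in the second.

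*Conditions on a class.* For a set $Y$ of symbols, let $Y_v$ count the leaf children of $v$ in $p$ that carry a symbol of $Y$. Call a class *large* if it has at least two symbols. Let $U$ be a large class and let $\emptyset\ne Y\subsetneq U$.

One of $Y$ and $U\setminus Y$ contains only variables. Giving those variables a new common image produces a split that $p$ matches, with vector $(Y_v)$ or $(U_v-Y_v)$. This split is not cheap, so

$$\prod_v(U_v+1)>2^{n/3}\tag{3}$$

and

$$\prod_v\frac{\varphi_{k_v}(Y_v)}{\lambda_{k_v}\varphi_{k_v}(k_v-U_v)}<c^{-n}.\tag{4}$$

Two disjoint sets $U,U'$ cannot both satisfy (3). Indeed $U_v+U'_v\le k_v$, so Lemma 1(d) gives

$$\prod_v(U_v+1)(U'_v+1)\le\prod_v2^{2(k_v+1)/3}\le2^{2n/3}.$$

Hence each stuck pattern has at most one large class, and the large classes of two stuck patterns intersect.

*Conclusion.* Suppose two stuck patterns are incomparable. Neither partition refines the other, so they have large classes $U$ and $U'$, neither containing the other. These classes intersect. Thus $Y=U\setminus U'$ and $Y'=U'\setminus U$ are nonempty proper subsets of $U$ and $U'$ respectively.

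We have $k_v-U_v\ge Y'_v$ and $k_v-U'_v\ge Y_v$. By Lemma 1(a) and (c), the product of the left sides of (4) for $(U,Y)$ and $(U',Y')$ is

$$\prod_v\frac{1}{\lambda_{k_v}^2}\cdot\frac{\varphi_{k_v}(Y'_v)}{\varphi_{k_v}(k_v-U_v)}\cdot\frac{\varphi_{k_v}(Y_v)}{\varphi_{k_v}(k_v-U'_v)}\ \ge\ \prod_v\lambda_{k_v}^{-2}\ \ge\ c^{-2n}.$$

This contradicts (4). □

**Proof of Lemma 9.** Assume $n\ge3$. A pattern that is stuck for a forest is stuck for one of its at most $n$ trees. So it suffices to bound the number of stuck patterns of one tree $p$. Let $q=p\sigma$ be stuck. Write $N(u)$ for the number of occurrences of $u$ in $q$, and $r_x$ for the number of occurrences of $x$ in $p$.

*Subtrees of $q$ come from $p$.* Every subtree $u$ of $q$ that is not a variable equals $s\sigma$ for some subtree $s$ of $p$ that is not a variable. Otherwise all occurrences of $u$ would lie within the substituted trees $x\sigma$. Replacing them there by a new variable would show that $p$ matches the total split of $u$, which is cheap.

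*Free and bound variables.* Call a variable $x$ of $p$ *free* if $x\sigma$ is a variable and $N(x\sigma)=r_x$. Otherwise call it *bound*. Replacing the subtrees at the positions of a bound variable $x$ gives a split that $p$ matches. Therefore

$$\binom{N(x\sigma)}{r_x}>e^\tau.\tag{5}$$

In particular $N(x\sigma)>\tau$. List the distinct images of bound variables as $u_1,\dots,u_d$, in nonincreasing order of $N$. Since $\sum_iN(u_i)\le n$,

$$d\le n/\tau\qquad\text{and}\qquad N(u_i)\le n/i.\tag{6}$$

*An encoding of $q$.* The first part of the code records, for each $i\le d$, either that $u_i$ is a variable, or a non-variable subtree $s_i$ of $p$ with $u_i=s_i\sigma$. The second part records, for each variable $x$ of $p$, either that $x$ is free, or the index $i$ with $x\sigma=u_i$.

The code determines $q$ up to renaming. The images of the free variables, together with those $u_i$ that are variables, are pairwise distinct variables, so we may give them fixed names. Now let $\sigma,\sigma'$ have the same code and use these names. We show $x\sigma=x\sigma'$ by induction on $|x\sigma|$. This is clear if $x\sigma$ is a variable. Otherwise $x\sigma=s_i\sigma$ and $x\sigma'=s_i\sigma'$. Every variable $y$ in $s_i$ has $|y\sigma|<|x\sigma|$, because $s_i$ is not itself a variable. So $s_i\sigma=s_i\sigma'$.

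*Counting codes.* By (6), the first part has at most $(n+2)^{n/\tau}=e^{O(\sqrt n)}$ possible values.

For the second part, let a variable with $r$ occurrences have index $i$. From (5), (6) and $\binom Nr\le(eN/r)^r$ we obtain

$$i<I(r),\qquad\text{where } I(r)=\frac{en}{r}\,e^{-\tau/r}.$$

If $I(r)\le1$, the variable must be free and has just one possible entry. If $I(r)>1$, it has at most $1+I(r)\le2I(r)$ possible entries. In that case $\tau/r<\ln(en)$, so $r>\tau/\ln(en)\ge\sqrt n/8$. With $\Lambda=\ln(16e\sqrt n)$, this gives

$$\ln(2I(r))\le\Lambda-\frac{\tau}{r}\le\frac{r\Lambda^2}{4\tau},$$

where the last step is the inequality of arithmetic and geometric means.

Since $\sum_xr_x\le n$, the logarithm of the number of possible second parts is at most

$$\frac{n\Lambda^2}{4\tau}=\frac{\sqrt n\,\big(\frac12\ln n+O(1)\big)^2}{\ln n}=\tau+O(\sqrt n).\qquad\square$$

## References

Amoth, T. R., Cull, P., & Tadepalli, P. (2001). On exact learning of unordered tree patterns. *Machine Learning, 44*, 211–243.

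Angluin, D. (1988). Queries and concept learning. *Machine Learning, 2*, 319–342.

Angluin, D., & Kharitonov, M. (1995). When won't membership queries help? *Journal of Computer and System Sciences, 50*, 336–355.

Arimura, H., Ishizaka, H., & Shinohara, T. (1995). Learning unions of tree patterns using queries. In *Proceedings of ALT 1995* (pp. 66–79).

Goldreich, O., Goldwasser, S., & Micali, S. (1986). How to construct random functions. *Journal of the ACM, 33*, 792–807.

Håstad, J., Impagliazzo, R., Levin, L. A., & Luby, M. (1999). A pseudorandom generator from any one-way function. *SIAM Journal on Computing, 28*, 1364–1396.

Hegedüs, T. (1995). Generalized teaching dimensions and the query complexity of learning. In *Proceedings of COLT 1995* (pp. 108–117).

Hellerstein, L., Pillaipakkamnatt, K., Raghavan, V., & Wilkins, D. (1996). How many queries are needed to learn? *Journal of the ACM, 43*, 840–862.

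Matsumoto, S., & Shinohara, A. (1997). Learning pattern languages using queries. In *Proceedings of EuroCOLT 1997*.

Matsumoto, S., Suzuki, Y., Shoudai, T., Miyahara, T., & Uchida, T. (2003). Learning of finite unions of tree patterns with repeated internal structured variables from queries. In *Proceedings of ALT 2003*.

Parry, W. (1964). Intrinsic Markov chains. *Transactions of the American Mathematical Society, 112*, 55–66.

Valiant, L. G. (1984). A theory of the learnable. *Communications of the ACM, 27*, 1134–1142.
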